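# Root-$N$ Inference for the Optimal Value in Infinite-Horizon Settings Is Possible Exactly in Quasi-Analytic Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Confidence intervals (CIs) for the optimal value of a Markov decision process (MDP) with continuous states rest on a margin condition, or on the assumption that a policy can be learned with negligible regret. We determine which smoothness models allow these assumptions to be removed. Suppose the rewards and transition densities can be approximated, as functions of the current state, by polynomials of degree $K$ with error of order $e^{-\omega(K)}$. For regular $\omega$, a CI from $N$ transitions that is asymptotically valid and of length $N^{-1/2}$ at every MDP in the model exists if and only if $\sum_K\omega(K)/K^2=\infty$. This is the classical criterion for quasi-analyticity. When the series diverges, a single procedure that does not know $\omega$ is asymptotically normal, with variance no larger than the efficiency bound of any optimal policy. When it converges, every CI of length $N^{-1/2}$ has coverage tending to zero along a subsequence at some fixed MDP, and the optimal value is almost as hard to estimate as the whole Q-function. The results hold when either the number of trajectories or their length diverges.

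## 1 Introduction

In mobile health and other applications of reinforcement learning, the data are a few long trajectories, or many short ones, from an MDP. The optimal value is the best expected discounted reward that any policy can achieve. A CI for it tells a decision maker how much can be gained by changing current practice.

Such a CI is hard to construct when several actions are optimal on a set of states of positive probability, as happens when a treatment has no effect on part of the population. The optimal value is then not pathwise differentiable, and regular estimators do not exist (Hirano and Porter, 2012; Luedtke and van der Laan, 2016). One can still ask for a CI that is asymptotically valid at each *fixed* law. For one or finitely many decision points, CIs of this kind were given by Luedtke and van der Laan (2016), Shi, Lu and Song (2020) and Whitehouse et al. (2025). For infinite horizons, Shi, Zhang, Lu and Song (2022), cited below as SZLS, developed the sequential value evaluation (SAVE) method. Wei (2025) and Lu et al. (2026) treat finite state spaces.

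With continuous states and unrestricted policies, these results assume a margin condition, which limits the probability of near ties, or they assume that the learned policy has regret $o(N^{-1/2})$. Both are restrictions on the unknown solution of the control problem. The focus of this paper is whether smoothness of the rewards and transitions can replace them, and how much smoothness this takes.

We describe smoothness by the error of a sieve. Let $e^{-\omega(K)}$ be the order of the error when the reward function and the transition density are approximated in the current state by polynomials of degree $K$. Under a mild regularity condition on $\omega$, root-$N$ inference is possible at every MDP in this model if and only if
$$
\mathfrak I(\omega):=\int_1^\infty\frac{\omega(t)}{t^2}\,dt=\infty. \tag{1}
$$
Thus an error of $e^{-K/\log K}$ is small enough, and an error of $e^{-K/(\log K)^{1.01}}$ is not. Infinite differentiability is not enough. Our contributions are as follows.

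First, under (1) we construct a CI that needs no margin, uniqueness or regret assumption. The procedure knows neither $\omega$ nor the behavior policy. It is asymptotically at least as short as the interval of an oracle who knows all optimal policies and evaluates the most favorable one efficiently.

Second, when (1) fails, no method succeeds. Take any CI of length $O_p(N^{-1/2})$ and any MDP with noisy rewards in which two actions are optimal on an open set. An arbitrarily small change of the rewards gives a fixed MDP at which the coverage has lower limit zero.

Third, we determine the rate when (1) fails. Up to logarithms of the sieve dimension, it is the rate for estimating the entire Q-function. In dimension $d$, the best rate at fixed MDPs is therefore either $N^{-1/2}$ or no faster than $N^{-1/2}(\log N)^{d/2-o(1)}$. Minimax analysis does not show this jump, since the same minimax lower bound holds on both sides of (1).

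Lastly, assuming a margin condition does not rescue Hölder models when $d\ge3$. Among MDPs in which two actions tie on only part of the state space, root-$N$ estimation is then impossible for every smoothness and every margin exponent compatible with such a tie.

Our technical contributions are two. The positive result extends an observation of SZLS (Lemma 1): Q-functions inherit the smoothness of the transition density even though value functions do not. We show that they inherit quasi-analyticity, so the margin condition holds automatically. The negative result hides a gain in value inside a tie, at infinitely many sample sizes. In an MDP each hidden gain propagates through the Bellman equation and can destroy the tie that the next one needs. We show how to restore the tie undetectably.

We use several known tools. Criterion (1) goes back to Denjoy and Carleman, and in its approximation form to Beurling (1989). Our cutoff functions follow Ingham (1934). Random-sign alternatives are standard in nonparametric testing (Ingster and Suslina, 2003), and the moment-matching priors come from Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011). Superposing perturbations to defeat an estimator at one fixed law is a device used by Ritov and Bickel (1990). Xu and Guo (2025) exploit ties to reduce variance in single-stage problems. To our knowledge, the link between (1) and inference for the optimal value is new even for a single stage.

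Section 2 introduces the model. Section 3 presents the characterization, the procedure and the lower bounds. Section 4 treats Hölder models under a margin condition. We conclude with a discussion. Proofs are in the Appendix.

## 2 Optimal value in infinite-horizon settings

The state space is $\mathbb X=[-1,1]^d$. All densities and $L^p$ norms refer to the uniform distribution $\lambda$ on $\mathbb X$. The action space is $\mathcal A=\{0,\dots,m-1\}$ with $m\ge2$, and $0\le\gamma<1$ is the discount factor. Given the past and the current state-action pair $(X_t,A_t)$, the law of the reward and next state $(Y_t,X_{t+1})$ depends only on $(X_t,A_t)$. Let $r(x,a)$ be the mean reward and $q(x'|x,a)$ the transition density, and write
$$
PW(x,a)=\int W(x')\,q(x'|x,a)\,\lambda(dx').
$$
The optimal Q-function is the unique bounded solution of
$$
Q^*=r+\gamma PV^*,\qquad V^*(x)=\max_aQ^*(x,a).
$$
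For a stationary policy $\pi$, let $V^\pi$ be its value function and $Q^\pi=r+\gamma PV^\pi$. Let $\Pi^{opt}$ be the set of policies supported on $S^*(x)=\arg\max_aQ^*(x,a)$.

Fix a known reference distribution $\mathbb G$ whose density is bounded away from $0$ and $\infty$. Put $\mathcal V(\pi)=\int V^\pi d\mathbb G$. Our target is $\mathcal V^*=\int V^*d\mathbb G$.

We observe $n$ independent trajectories with $T$ transitions each, generated from an unknown initial density $\nu_0$ by an unknown stationary behavior policy $b$. We regard $\nu_0$ and $b$ as part of the MDP. Let $N=nT$. Limits are taken along an arbitrary given sequence of pairs $(n,T)$ with $N\to\infty$. The MDP is held fixed unless stated otherwise.

A *weight* is a nondecreasing unbounded function $\omega:[0,\infty)\to[0,\infty)$. It is *regular* if $\omega(e^u)$ is convex for large $u$. Let $E_K(f)$ be the uniform distance from $f$ to the polynomials of degree at most $K$ in each variable. For $R\ge1$ define the complete norm
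$$
\|f\|_{\omega,R}=\|f\|_\infty+\sup_{K\ge0}e^{\omega(K/R)}E_K(f).
$$
For functions of $(x,a)$ we take the maximum over $a$. The model $\mathcal M(\omega)$ consists of the MDPs that satisfy the following conditions, with constants that may depend on the MDP.

**(A1)** For some $R\ge1$, $\|r\|_{\omega,R}<\infty$ and $\sup_{x'}\|q(x'|\cdot,\cdot)\|_{\omega,R}<\infty$.

**(A2)** The policy $b$ is bounded away from $0$. Under $b$ the states have an invariant density $\mu$, and $\mu$ and $\nu_0$ are bounded away from $0$ and $\infty$. The $t$-step law from $x$ is within $H(x)\rho_0^t$ of $\mu$ in total variation, where $\rho_0<1$ and $\int H\mu\,d\lambda<\infty$.

**(A3)** $|Y_t|\le1$, and $v(x,a)=\mathrm{Var}\{Y_t+\gamma V^*(X_{t+1})\mid X_t=x,A_t=a\}$ is bounded away from $0$.

We make a few remarks. By Jackson's theorem, the Hölder condition of SZLS implies A1 with $\omega(t)=p\log(1+t)$. No smoothness is required in the next state $x'$, or of $b$, $\mu$ and $v$. Condition A2 consists of overlap and the ergodicity conditions of SZLS. We do not need their eigenvalue condition A3(i); see Chen and Qi (2022) for related well-posedness results.

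**Lemma 1.** *Under A1, $\|PW\|_{\omega,R}\le C\|W\|_1$ for all integrable $W$. Hence $\|Q^*\|_{\omega,R}$ and $\sup_\pi\|Q^\pi\|_{\omega,R}$ are finite.*

A *contrast* is a function $\tau=Q^*(\cdot,a)-Q^*(\cdot,a')$. The MDP has a *partial tie* if some contrast satisfies $0<\lambda\{\tau=0\}<1$. It satisfies the *margin condition* with exponent $\alpha>0$ if every contrast satisfies
$$
\lambda\{0<|\tau|\le\varepsilon\}=O(\varepsilon^\alpha)\quad\text{as }\varepsilon\to0. \tag{2}
$$
This implies Condition A5 of SZLS, and the two coincide when $m=2$.

## 3 Off-policy inference for the optimal value

### 3.1 When is root-$N$ inference possible?

**Theorem 1.** *Let $\omega$ be a regular weight. The following are equivalent.*

*(a) $\mathfrak I(\omega)=\infty$.*

*(b) For some, or equivalently every, level in $(0,1)$, there is a CI for $\mathcal V^*$ that has asymptotic coverage at least that level and length $O_p(N^{-1/2})$ at every MDP in $\mathcal M(\omega)$.*

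*(c) There is an estimator of $\mathcal V^*$ with error $O_p(N^{-1/2})$ at every MDP in $\mathcal M(\omega)$.*

*(d) There is an estimated policy with $\mathcal V^*-\mathcal V(\widehat\pi)=o_p(N^{-1/2})$ at every MDP in $\mathcal M(\omega)$.*

*(e) Every MDP in $\mathcal M(\omega)$ satisfies (2) with some $\alpha>0$.*

*(f) No MDP in $\mathcal M(\omega)$ has a partial tie.*

We call the model *quasi-analytic* when these statements hold. The criterion does not depend on $d$, $m$, $\gamma$ or the relative growth of $n$ and $T$. The equivalence of (b) and (f) says that a smoothness model admits root-$N$ inference exactly when it cannot describe a treatment that is ineffective on only part of the population.

### 3.2 Inference in quasi-analytic models

#### 3.2.1 Method

List the transitions trajectory by trajectory, each in time order, as $O_s=(Z_s,Y_s,X_s')$, $1\le s\le N$. Here $Z_s$ is the state-action pair and $X'_s$ is the next state. A *block* $B$ is a set of consecutive indices, and $\mathbb P_B$ denotes the average over $B$. Split the list into three successive blocks $\mathcal I_1,\mathcal I_2,\mathcal I_3$, the first two of size $\lfloor N/\log N\rfloor$.

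Let $K$ be the largest integer with $L=(K+1)^d\le N^{1/10}$. Let $\mathcal S$ be the space of functions of $(x,a)$ that are polynomials of degree at most $K$ in each coordinate of $x$. Let $\xi(x,a)\in\mathbb R^{mL}$ be its orthonormal basis of tensor Legendre polynomials multiplied by action indicators. Then $|\xi|\le L$. Put $U_\pi(x)=\sum_a\pi(a|x)\xi(x,a)$ and $u_\pi=\int U_\pi d\mathbb G$.

For a block $B$ and a policy $\pi$, we use the sieve estimators of SZLS:
$$
\widehat\Sigma=\mathbb P_B\,\xi(Z)\{\xi(Z)-\gamma U_\pi(X')\}^\top,\qquad
\widehat\beta=\widehat\Sigma^{-1}\mathbb P_B\,\xi(Z)Y,\qquad
\widehat{\mathcal V}_B(\pi)=u_\pi^\top\widehat\beta,
$$
$$
\widehat\sigma_B^2(\pi)=\mathbb P_B\Big[\{u_\pi^\top\widehat\Sigma^{-1}\xi(Z)\}^2\,\{Y+\gamma U_\pi(X')^\top\widehat\beta-\xi(Z)^\top\widehat\beta\}^2\Big].
$$
A pseudo-inverse is used if a matrix is singular.

*Step 1 (learning).* Let $J=\lceil\log N/(1-\gamma)\rceil$. Take successive blocks $B_J,\dots,B_1$ in $\mathcal I_1$ with $|B_j|=\lfloor|\mathcal I_1|/(2j^2)\rfloor$, and set $W_J=0$. For $j=J,\dots,1$:

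- Regress $Y+\gamma W_j(X')$ on $\xi(Z)$ by least squares in $B_j$.
- Delete the coefficients smaller than $t_N=N^{-1/2}\log^3N$ in absolute value, and call the resulting function $\widehat Q_j$.
- Let $W_{j-1}$ be $\max_a\widehat Q_j(\cdot,a)$ truncated at $\pm1/(1-\gamma)$.

Put $\widehat Q=\widehat Q_1$.

*Step 2 (choosing among tied actions).* Let $\widehat a(x)$ be the smallest maximizer of $\widehat Q(x,\cdot)$, and
$$
\widehat S(x)=\{a:\|\widehat Q(\cdot,a)-\widehat Q(\cdot,\widehat a(x))\|_\infty\le N^{-1/4}\}.
$$
Let $p_1,p_2,\dots$ enumerate the functions of $(x,a)$ that are polynomials in $x$ with rational coefficients. Define $\pi_j(a|x)\propto e^{p_j(x,a)}\mathbb I\{a\in\widehat S(x)\}$. Let $\widehat\pi$ minimize $\widehat\sigma_{\mathcal I_2}(\pi_j)$ over $j\le\log N$.

*Step 3 (evaluation).* Put $\widehat{\mathcal V}=\widehat{\mathcal V}_{\mathcal I_3}(\widehat\pi)$ and $\widehat\sigma=\widehat\sigma_{\mathcal I_3}(\widehat\pi)$. The CI is $\widehat{\mathcal V}\pm z\widehat\sigma N^{-1/2}$, where $z$ is the usual normal quantile.

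#### 3.2.2 Theory

**Lemma 2.** *Let $\omega$ be regular with $\mathfrak I(\omega)=\infty$. Then $\omega(t)/\log t\to\infty$. If $\|f\|_{\omega,R}<\infty$ and $f\not\equiv0$, then $\lambda\{|f|\le\varepsilon\}=O(\varepsilon^\alpha)$ for some $\alpha>0$.*

By Lemmas 1 and 2, two actions either have identical optimal Q-functions or are separated by a polynomial margin. The exponent is unknown and can be arbitrarily small. For this reason Step 1 is designed to achieve accuracy $N^{-1/2+\eta}$ for every $\eta>0$.

Let $\nu_t$ be the density of $X_t$ under $b$, and $g_T(x,a)=b(a|x)T^{-1}\sum_{t<T}\nu_t(x)$. Let $w_\pi(x,a)$ be the sum over $t\ge0$ of $\gamma^t$ times the density of $(X_t,A_t)$ under $\pi$, started from $\mathbb G$. The efficiency bound for evaluating a known policy $\pi$ with design density $g_T$ is (Kallus and Uehara, 2022)
$$
\sigma^2(\pi)=\sum_a\int\frac{w_\pi^2(x,a)\,v(x,a)}{g_T(x,a)}\,\lambda(dx).
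$$

**Theorem 2 (bidirectional asymptotics).** *Suppose the MDP belongs to $\mathcal M(\omega)$ for some regular $\omega$ with $\mathfrak I(\omega)=\infty$. As either $n\to\infty$ or $T\to\infty$, we have $\mathcal V^*-\mathcal V(\widehat\pi)=o_p(N^{-1/2})$,*
$$
\sqrt N\,\widehat\sigma^{-1}(\widehat{\mathcal V}-\mathcal V^*)\stackrel d\to N(0,1),
\qquad\text{and}\qquad
\widehat\sigma^2\le\inf_{\pi\in\Pi^{opt}}\sigma^2(\pi)+o_p(1).
$$

### 3.3 Models that are not quasi-analytic

The results of this subsection do not require $\omega$ to be regular.

#### 3.3.1 The obstruction

Call an MDP *tied* if two distinct actions are both optimal throughout some cube with nonempty interior. Say that its rewards are *noisy* if $\mathbb E\{\mathrm{Var}(Y|Z,X')\mid Z\}$ is bounded away from $0$. Noisy rewards satisfy the variance bound in A3.

When $\mathfrak I(\omega)<\infty$, the model contains bump functions with arbitrarily small support. Inside a tie, add $M$ bumps of height $AN^{-1/2}$ and random signs to the reward of one action. An optimal policy collects the positive bumps and avoids the negative ones, so $\mathcal V^*$ rises by a multiple of $AN^{-1/2}$. Yet the change cannot be detected when $M\gg A^4$. Repeating this at sparser and sparser sample sizes gives the following result.

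**Theorem 3.** *Suppose $\mathfrak I(\omega)<\infty$. Let $\mathsf M_0\in\mathcal M(\omega)$ be tied, with noisy rewards, reward function $r_0$ and constant $R$ in A1. Given $\epsilon>0$, let $\mathcal U$ be the set of MDPs in $\mathcal M(\omega)$ that have the same $q$, $b$ and $\nu_0$ as $\mathsf M_0$ and satisfy $\|r-r_0\|_{\omega,3R}\le\epsilon$.*

*(i) If a CI has length $O_p(N^{-1/2})$ at every tied MDP in $\mathcal U$, then at some MDP in $\mathcal U$,*
$$
\liminf_{N\to\infty}\Pr(\mathcal V^*\in\mathrm{CI})=0.
$$

*(ii) For every estimator $\widetilde{\mathcal V}$ there is an MDP in $\mathcal U$ at which $\sqrt N|\widetilde{\mathcal V}-\mathcal V^*|\to\infty$ in probability along a subsequence.*

Part (i) covers every Wald interval with a stochastically bounded variance estimate, whether it is obtained by sample splitting, subagging or smoothing. It holds even when the transitions and the behavior policy are known.

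#### 3.3.2 Rate of convergence

Let $K_N$ be the largest integer $K$ with $K^de^{2\omega(K)}\le N$, and put
$$
L_N=K_N^d,\qquad\varrho_N=(L_N/N)^{1/2}.
$$
The dimension $L_N$ balances the bias and variance of the sieve, and $\varrho_N$ is the resulting rate for the Q-function.

**Theorem 4.** *Let $\omega$ be a weight.*

*(i) If $L_N=O(N^{1/11})$, some estimator has error $O_p\{\varrho_N(\log L_N)^{1/2}\}$ at every MDP in $\mathcal M(\omega)$.*

*(ii) If $\mathfrak I(\omega)<\infty$, then for every estimator $\widetilde{\mathcal V}$ there is a fixed MDP in $\mathcal M(\omega)$, with a partial tie, at which*
$$
\limsup_{N\to\infty}\Pr\big\{|\widetilde{\mathcal V}-\mathcal V^*|\ge\varrho_N(\log L_N)^{-2-d/2}\big\}\ge\tfrac12. \tag{3}
$$

*(iii) For every $\omega$ and every estimator, (3) holds along some sequence of MDPs that depends on $N$ and satisfies A1–A3 with fixed constants.*

The growth condition in (i) holds whenever $\omega(t)/\log t\to\infty$. If $\mathfrak I(\omega)<\infty$, then $\omega(t)=o(t)$ and so $K_N/\log N\to\infty$. This gives the gap between $N^{-1/2}$ and $N^{-1/2}(\log N)^{d/2-o(1)}$ described in the introduction.

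### 3.4 Applications

**Example 1 (analytic dynamics).** Let $q(x'|x,a)\propto\exp\{-|x'-f(x,a)|^2/2\}$ on $\mathbb X$, where $f(\cdot,a)$ is unknown and analytic near $\mathbb X$. Let the reward be any measurable function of the action and the next state with values in $[-1,1]$. Then A1 holds with $\omega(t)=t$. Under A2 and A3, Theorem 2 applies however degenerate the decision boundaries are.

**Example 2 (Gevrey and Hölder-type models).** For $\omega(t)=t^{1/s}$ with $s>1$, the rate at fixed MDPs is $N^{-1/2}(\log N)^{sd/2+o(1)}$. For $\omega(t)=p\log(1+t)$, it is no faster than $N^{-p/(2p+d)}$, up to logarithms.

**Example 3 (the boundary).** Let $\omega(t)=t/(\log t)^\beta$ for large $t$, with $\beta\ge0$. Then $L_N\asymp\{\log N(\log\log N)^\beta\}^d$, so $\beta$ affects $\varrho_N$ only through $\log\log N$. Nevertheless, the rate for $\mathcal V^*$ is $N^{-1/2}$ when $\beta\le1$ and $N^{-1/2}(\log N)^{d/2+o(1)}$ when $\beta>1$.

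## 4 Partial ties under a margin condition

We now return to the assumptions of SZLS. Let $\lfloor p\rfloor$ denote the largest integer strictly smaller than $p$. Call a function *$p$-smooth* if its derivatives up to order $\lfloor p\rfloor$ are bounded and those of order $\lfloor p\rfloor$ are Hölder with exponent $p-\lfloor p\rfloor$. Call an MDP $p$-smooth if it satisfies A2 and A3 and the functions $r(\cdot,a)$ and $q(x'|\cdot,a)$ are $p$-smooth with common constants. Its contrasts are then $p$-smooth (SZLS, Lemma 1).

**Theorem 5.** *Let $p>0$.*

*(i) If a $p$-smooth MDP has a partial tie and satisfies (2), then $\alpha\le1/p$.*

*(ii) Let $d\ge2$ and $\kappa>(p+1)/(2p+d)$. For every estimator $\widetilde{\mathcal V}$ there is a fixed $p$-smooth MDP that has a partial tie, satisfies (2) with $\alpha=1/p$, and has*
$$
\limsup_{N\to\infty}\Pr(|\widetilde{\mathcal V}-\mathcal V^*|\ge N^{-\kappa})\ge\tfrac12.
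$$
*In particular, root-$N$ estimation throughout this class is impossible when $d\ge3$, for every $p$.*

Audibert and Tsybakov (2007) give related constraints between smoothness and margin for functions that reach or cross zero. Part (i) is the constraint imposed by a tie set of positive measure.

Part (i) also limits the reach of existing guarantees. With two actions, SZLS verify their regret condition from the Q-function rate $N^{-p/(2p+d)}$, which requires $(1+\alpha)p/(2p+d)>1/2$, that is, $2\alpha p>d$. In the presence of a partial tie this forces $d=1$. For $d\ge2$, that argument covers only MDPs in which the two actions tie everywhere or almost nowhere.

## 5 Discussion

### 5.1 Comparison with SAVE

Our procedure follows SAVE in learning a policy from earlier observations and evaluating it on later ones. Theorem 1 shows that this strategy is complete for the models considered here: whenever any estimator is root-$N$ consistent throughout the model, so is one of this form.

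### 5.2 Pointwise and uniform validity

Theorem 2, like the results of SZLS, holds at each fixed MDP. Theorem 4(iii) shows that no procedure can attain the root-$N$ rate uniformly. The tuning sequences were chosen for the asymptotic theory, and we make no claim about their finite-sample performance.

### 5.3 Scope of the results

Theorem 1 concerns models defined by smoothness on a connected state space. Other structure can make partial ties harmless. Examples are finite state spaces and optimal policies known to lie in a Donsker class (Luedtke and Chambaz, 2020).

We leave three questions open: the criterion for irregular weights, the exact power of $\log L_N$ in Theorem 4, and the borderline case $d=2$ of Theorem 5.

## Appendix: Technical proofs

Constants $c,C>0$ may depend on the MDP and change from line to line. They do not depend on $n$, $T$ or the policy under consideration. We write wpa1 for "with probability approaching one", and TV for total variation distance. We first deduce Theorem 1 from the other results and then prove those.

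### A.1 Proof of Theorem 1

Assume (a). Theorem 2 gives (b), (c) and (d). Lemmas 1 and 2 give (e) and (f).

Assume (a) fails. The MDP with uniform $q$, $b$, $\nu_0$ and independent fair $\pm1$ rewards is tied and noisy. Theorem 3 therefore rules out (b) and (c).

Suppose (d) held. The weight $\omega'(t)=\omega(t)+\sqrt t$ has $\mathfrak I(\omega')<\infty$ and $\mathcal M(\omega')\subset\mathcal M(\omega)$. Given $2n$ trajectories, learn the policy from the first $n$ and evaluate it on the others. By Lemma 5 below, the resulting estimator has error $O_p(N^{-1/2})$ throughout $\mathcal M(\omega')$. This contradicts Theorem 3(ii) for the sequence $(2n,T)$.

Finally, change the mean reward of action $1$ in the MDP above to $\chi/2$, where $\chi$ is a cutoff from Lemma 6 below. Then $\chi/2$ is a contrast, so there is a partial tie and (f) fails. This MDP is $p$-smooth for every $p$, so Theorem 5(i) shows that (e) fails. ∎

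### A.2 Proofs of Lemmas 1 and 2

The maps $\|\cdot\|_\infty$ and $E_K$ are continuous seminorms on $C(\mathbb X)$. Applying each to the Bochner integral $\int W(x')q(x'|\cdot,a)\lambda(dx')$ proves Lemma 1.

For Lemma 2 we use the Denjoy–Carleman theorem (Rudin, 1987, Theorem 19.11). For a positive log-convex sequence $(M_k)$, the following are equivalent:

- $\sum_kM_{k-1}/M_k=\infty$.
- $\int_1^\infty t^{-2}\log\sup_k(t^k/M_k)\,dt=\infty$.
- Every $g\in C^\infty(\mathbb R)$ with $\|g^{(k)}\|_\infty\le C^{k+1}M_k$ that vanishes at a point together with all its derivatives is identically zero.

By the first condition, these properties are unaffected by a shift of the index.

Let $\phi(u)=\omega(e^u)$ be convex on $[u_0,\infty)$, with $u_0\ge0$. Then $\phi(u)/u$ has a limit, which is infinite because $\mathfrak I(\omega)=\infty$. Hence $M_k=\sup_{u\ge u_0}e^{ku-\phi(u)}$ is finite and log-convex. Given $u>u_0$, let $s\ge0$ be a subgradient of $\phi$ at $u$, and let $k$ be the integer part of $s$. Then $\log M_k\le su-\phi(u)$, so $ku-\log M_k\ge\phi(u)-u$. Thus
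$$
\log\sup_k(t^k/M_k)\ge\omega(t)-\log t
$$
for large $t$, and the Denjoy–Carleman conditions hold.

Put $F(\vartheta)=f(\cos\vartheta_1,\dots,\cos\vartheta_d)$. Its Fourier coefficient at $\nu\in\mathbb Z^d$ has modulus at most $E_{|\nu|_\infty-1}(f)\le Ce^{-\omega(|\nu|_\infty/2R)}$ when $|\nu|_\infty\ge2$. Since $\sum_{\nu\ne0}|\nu|_\infty^{-d-1}<\infty$, the $k$th derivative of $F$ in any unit direction is bounded by $C^{k+1}M_{k+d+1}$. If $F$ and all its derivatives vanished at a point, $F$ would vanish on every line through that point, contrary to $f\not\equiv0$.

So every point lies in an open ball on which $|\partial_e^kF|\ge c$, for some $k\ge0$ and some unit vector $e$. If $k=0$, the ball does not meet $\{|F|\le\varepsilon\}$ for small $\varepsilon$. For $k\ge1$ we use the sublevel set estimate (Carbery, Christ and Wright, 1999): if $|g^{(k)}|\ge c$ on an interval, the part of that interval where $|g|\le\varepsilon$ has length at most $C_k(\varepsilon/c)^{1/k}$.

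Apply this along lines in direction $e$, use Fubini's theorem, and cover $[0,\pi]^d$ by finitely many balls. The set $\{|F|\le\varepsilon\}\cap[0,\pi]^d$ then has measure $O(\varepsilon^\alpha)$ for some $\alpha>0$. Its image under the coordinatewise cosine, which is a $1$-Lipschitz map, is $\{|f|\le\varepsilon\}$. ∎

### A.3 Proof of Theorem 2

Let $\mathbb E_T$ denote expectation over one transition with $Z\sim g_T$. Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ be the inner product and norm of $L^2(g_T)$. Put
$$
\rho_\pi=w_\pi/g_T,\qquad\varepsilon_\pi=Y+\gamma V^\pi(X')-Q^\pi(Z),\qquad v_\pi(Z)=\mathbb E(\varepsilon_\pi^2|Z).
$$
We need three lemmas, which are proved in Sections A.4–A.6.

**Lemma 3.** *Under A1 and A2, $c\le g_T\le C$. Let $B$ be a block. Let $F$ be a vector- or matrix-valued function of one transition, with Euclidean norm at most $1$, that is determined by the transitions preceding $B$. Then $\mathbb E|\mathbb P_BF-\mathbb E_TF|^2\le C/|B|$.*

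**Lemma 4.** *If $\omega(t)/\log t\to\infty$, then for every $\eta>0$, $\|\widehat Q-Q^*\|_\infty\le N^{-1/2+\eta}$ wpa1.*

**Lemma 5.** *Suppose $\omega(t)/\log t\to\infty$ and $N$ is large. For every policy $\pi$ there is $\rho_{\pi,K}\in\mathcal S$ with*
$$
c\le\|\rho_{\pi,K}\|\le C,\qquad\|\rho_{\pi,K}-\rho_\pi\|\le C\inf_{h\in\mathcal S}\|h-\rho_\pi\|.
$$
*Put $\sigma_K^2(\pi)=\mathbb E_T\rho_{\pi,K}^2\varepsilon_\pi^2$. Suppose $|B|\ge N/(2\log N)$ and $\pi$ is determined by the transitions preceding $B$. Then, with probability at least $1-N^{-1/20}$,*
$$
|\widehat{\mathcal V}_B(\pi)-\mathcal V(\pi)-\mathbb P_B\rho_{\pi,K}\varepsilon_\pi|\le CN^{-7/12},
$$
$$
|\mathbb P_B\rho_{\pi,K}^2\varepsilon_\pi^2-\sigma_K^2(\pi)|\le N^{-1/4},\qquad|\widehat\sigma_B(\pi)-\sigma_K(\pi)|\le CN^{-1/8}.
$$

*Step 1: regret.* By Lemmas 1 and 2, there is $\alpha>0$ such that every contrast $\tau\not\equiv0$ has $\lambda\{|\tau|\le\varepsilon\}=O(\varepsilon^\alpha)$. Choose $0<\eta<1/4$ such that $\delta=N^{-1/2+\eta}$ satisfies $\delta^{1+\alpha}=o(N^{-1/2})$. We work on the event $\|\widehat Q-Q^*\|_\infty\le\delta$.

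For large $N$, the set $\widehat S(x)$ consists exactly of the actions $a$ with $Q^*(\cdot,a)\equiv Q^*(\cdot,\widehat a(x))$. Each of them has $V^*(x)-Q^*(x,a)\le2\delta$. Moreover, $\widehat S(x)=S^*(x)$ unless $|\tau(x)|\le2\delta$ for some contrast $\tau\not\equiv0$. The exceptional set has measure $O(\delta^\alpha)$.

The occupancy density has total mass $1/(1-\gamma)$ and satisfies
$$
w_\pi(x',a')=\pi(a'|x')\Big\{\frac{d\mathbb G}{d\lambda}(x')+\gamma\sum_a\int q(x'|x,a)w_\pi(x,a)\lambda(dx)\Big\}. \tag{4}
$$
Hence $w_\pi\le C$. As in Theorem 3 of SZLS, the performance difference identity gives, uniformly in $j$,
$$
\mathcal V^*-\mathcal V(\pi_j)=\sum_a\int w_{\pi_j}(x,a)\{V^*(x)-Q^*(x,a)\}\lambda(dx)\le C\delta^{1+\alpha}=o(N^{-1/2}).
$$
Since $V^*\ge V^{\pi_j}$ and the density of $\mathbb G$ is bounded below, we also have $\|v_{\pi_j}-v\|_\infty\le C\|V^*-V^{\pi_j}\|_1=o(1)$. By A3 and Lemma 5, $c\le\sigma_K(\pi_j)\le C$.

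*Step 2: normality.* The policy $\widehat\pi$ is determined before $\mathcal I_3$. For $s\in\mathcal I_3$, the variables
$$
|\mathcal I_3|^{-1/2}\sigma_K^{-1}(\widehat\pi)\,\rho_{\widehat\pi,K}(Z_s)\,\varepsilon_{\widehat\pi}(O_s)
$$
have mean zero given $(O_1,\dots,O_{s-1},Z_s)$. They are bounded by $CLN^{-1/2}=o(1)$, and by Lemma 5 their squares sum to $1+o_p(1)$. The martingale central limit theorem (McLeish, 1974) shows that their sum tends to $N(0,1)$. The asserted limit follows from Lemma 5, Step 1 and $|\mathcal I_3|/N\to1$.

*Step 3: variance.* By passing to subsequences, we may assume that $T$ is constant or tends to infinity. In both cases $g_T$ converges uniformly, by (5) below.

Equation (4) gives $\|w_\pi-w_{\pi'}\|_1\le C\|\pi-\pi'\|_1+\gamma\|w_\pi-w_{\pi'}\|_1$. Since $w_\pi\le C$, the map $\pi\mapsto w_\pi$ is continuous from $L^1$ to $L^2$.

Define $\pi_j^*$ in the same way as $\pi_j$, with $S^*$ in place of $\widehat S$. For fixed $j$, Step 1 gives $\|\pi_j-\pi_j^*\|_1=o_p(1)$. Polynomials are dense in $L^2$, so Lemma 5 gives $\|\rho_{\pi_j,K}-\rho_{\pi_j^*}\|=o_p(1)$. Hence $\sigma_K(\pi_j)=\sigma(\pi_j^*)+o_p(1)$.

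Apply Lemma 5 on $\mathcal I_2$, with a union bound over $j\le\log N$, and then on $\mathcal I_3$. For each fixed $j$,
$$
\widehat\sigma=\sigma_K(\widehat\pi)+o_p(1)\le\sigma_K(\pi_j)+o_p(1)=\sigma(\pi_j^*)+o_p(1).
$$
For $\pi\in\Pi^{opt}$ and $\epsilon>0$, the function $\log(\pi+\epsilon)$ is a limit in measure of some sequence of $p_j$. Therefore $\{\pi_j^*\}$ is $L^1$-dense in $\Pi^{opt}$, and the variance bound follows. ∎

### A.4 Proof of Lemma 3

Let $q_b^t$ be the $t$-step state transition density under $b$. Condition on the first and last steps, and use that $q$ is bounded and $\int H\,d\lambda<\infty$. This gives
$$
\sup_{x,x'}|q_b^t(x'|x)-\mu(x')|\le C\rho_0^t\quad(t\ge1),\qquad\|\nu_t-\mu\|_\infty\le C\rho_0^t. \tag{5}
$$
Also $\nu_0\ge c\mu$ implies $\nu_t\ge c\mu$. Hence $c\le g_T\le C$.

Let $m_s$ be the integral of $F$ under the marginal law of $O_s$. For $s<s'$ in $B$, (5) and the independence of trajectories give
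$$
|\mathbb E\{F(O_{s'})|O_1,\dots,O_s\}-m_{s'}|\le C\rho_0^{s'-s}.
$$
Expanding the square yields $\mathbb E|\sum_{s\in B}\{F(O_s)-m_s\}|^2\le C|B|$.

The block consists of whole trajectories and at most two partial ones. The sum of $m_s-\mathbb E_TF$ is zero over a whole trajectory and, by (5), is $O(1)$ over a partial one. ∎

### A.5 Proofs of Lemma 4 and Theorem 4(i)

Put $Q_j=r+\gamma PW_j$. By Lemma 1, $\|Q_j\|_{\omega,R}\le C$. Truncation does not increase the distance to $V^*$, so
$$
|W_{j-1}-V^*|\le\|Q_j-Q^*\|_\infty+\sum_a|\widehat Q_j-Q_j|(\cdot,a).
$$
Applying $\gamma P$ gives $\|Q_{j-1}-Q^*\|_\infty\le\gamma\|Q_j-Q^*\|_\infty+C\|\widehat Q_j-Q_j\|_2$. Therefore
$$
\|Q_1-Q^*\|_\infty\le\frac CN+C\sum_{j=2}^J\gamma^{j-2}\|\widehat Q_j-Q_j\|_2. \tag{6}
$$

Let $\Gamma=\mathbb E_T\xi\xi^\top$, whose eigenvalues lie in $[c,C]$. Put
$$
\widehat\Gamma_j=\mathbb P_{B_j}\xi\xi^\top,\qquad\zeta_j=\mathbb P_{B_j}\xi(Z)\{Y+\gamma W_j(X')-Q_j(Z)\}.
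$$
The terms of $\zeta_j$ are martingale differences and the marginal densities are bounded, so $\mathbb E|\zeta_j|^2\le CL/|B_j|$. Lemma 3 gives $\mathbb E|\widehat\Gamma_j-\Gamma|^2\le CL^4/|B_j|$. Since $|B_j|\ge cN/\log^3N$ and $L\le N^{1/10}$, we have wpa1
$$
|\widehat\Gamma_j-\Gamma|\le N^{-1/4}\quad\text{and}\quad|\zeta_j|\le N^{-1/3}\qquad\text{for all }j. \tag{7}
$$

Let $\widehat\theta_j$ be the least squares coefficients and $\theta_j$ the corresponding Legendre coefficients of $Q_j$. Least squares reproduces $\mathcal S$ and is a contraction in the empirical norm. On (7), that norm is equivalent to $\|\cdot\|_2$ on $\mathcal S$. Subtracting a best uniform approximation of $Q_j$ therefore gives
$$
|\widehat\theta_j-\theta_j-\widehat\Gamma_j^{-1}\zeta_j|\le Ce^{-\omega(K/R)}. \tag{8}
$$

*Proof of Lemma 4.* The right side of (8) is smaller than every power of $N$. By (7), $|\widehat\theta_j-\theta_j-\Gamma^{-1}\zeta_j|\le CN^{-7/12}$.

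Each coordinate of $|B_j|\Gamma^{-1}\zeta_j$ is a sum of bounded martingale differences multiplied by predictable weights. On (7), the squared weights sum to at most $C|B_j|$. By the Azuma–Hoeffding inequality with predictable bounds, the probability that (7) holds and a given coordinate of $\Gamma^{-1}\zeta_j$ exceeds $t_N/4$ in absolute value is at most $2\exp(-c\log^3N)$. So wpa1 every coefficient in every round is estimated to within $t_N/2$.

After thresholding, the error in a coefficient $\theta$ is then at most $2\min(|\theta|,t_N)$. The same bound holds for the omitted coefficients of degree above $K$, because they are smaller than $t_N$.

A basis function of maximal degree $k\ge1$ has sup norm at most $(2k+1)^{d/2}$. Its coefficient in $Q_j$ is at most $Ce^{-\omega((k-1)/R)}$ in absolute value, which decays faster than every power of $k$. Using $\min(|\theta|,t_N)\le t_N^{1-\eta}|\theta|^\eta$ and summing, we obtain $\|\widehat Q_j-Q_j\|_\infty\le C_\eta t_N^{1-\eta}$ for all $j$ and every $\eta\in(0,1)$. The lemma follows from (6).

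*Proof of Theorem 4(i).* Run Step 1 on the whole sample, without thresholding, with $K=\lceil K_N(\log L_N)^{1/d}\rceil$. For large $N$ we have $L\le N^{1/10}$ and $K/R\ge K_N+1$. The definition of $K_N$ then gives $e^{-\omega(K/R)}\le C\varrho_N$.

On (7), inequality (8) gives $\|\widehat Q_j-Q_j\|_2\le C(\varrho_N+|\zeta_j|)$. Also $\mathbb E|\zeta_j|\le Cj(L/N)^{1/2}$. By (6), the estimator $\int\max_a\widehat Q_1\,d\mathbb G$ has error $O_p\{(L/N)^{1/2}\}$, and $L\asymp L_N\log L_N$. ∎

### A.6 Proof of Lemma 5

Put $P_\pi h=P\{\sum_a\pi(a|\cdot)h(\cdot,a)\}$. This operator has norm at most $1$ on $L^\infty$ and at most $C$ from $L^2$ to $L^\infty$. Hence $(I-\gamma P_\pi)^{-1}=\sum_t\gamma^tP_\pi^t$ has norm at most $C$ on $L^2(g_T)$.

Let $\Pi$ be the orthogonal projection onto $\mathcal S$ in $L^2(g_T)$. By Lemma 1, $\|(I-\Pi)P_\pi\|\le Ce^{-\omega(K/R)}\to0$. Thus $\|(I-\gamma\Pi P_\pi)h\|\ge c\|h\|$ for $h\in\mathcal S$. The matrix $\Sigma=\mathbb E_T\,\xi(Z)\{\xi(Z)-\gamma U_\pi(X')\}^\top$ represents the bilinear form $\langle h',(I-\gamma P_\pi)h\rangle$ on $\mathcal S$. It follows that $\Sigma^{-1}$ has operator norm at most $C$.

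Define $\rho_{\pi,K}=u_\pi^\top\Sigma^{-1}\xi$. It satisfies
$$
\langle\rho_{\pi,K},(I-\gamma P_\pi)h\rangle=\sum_a\int\pi(a|x)h(x,a)\,\mathbb G(dx),\qquad h\in\mathcal S.
$$
Bessel's inequality gives $|u_\pi|\le C$, so $\|\rho_{\pi,K}\|\le C$ and $\|\rho_{\pi,K}\|_\infty\le CL$. Taking $h=1$ gives $\|\rho_{\pi,K}\|\ge1$. By (4), $\rho_\pi$ satisfies the same equations. Hence
$$
\langle\rho_{\pi,K}-\Pi\rho_\pi,(I-\gamma P_\pi)h\rangle=\langle\rho_\pi-\Pi\rho_\pi,(I-\gamma P_\pi)h\rangle,\qquad h\in\mathcal S.
$$
The bound on $\Sigma^{-1}$ now yields $\|\rho_{\pi,K}-\Pi\rho_\pi\|\le C\|\rho_\pi-\Pi\rho_\pi\|$. This proves the first part.

Let $\zeta=\mathbb P_B\xi\varepsilon_\pi$. As in Section A.5, Lemma 3 and Chebyshev's inequality show that
$$
|\widehat\Sigma-\Sigma|\le N^{-1/4},\qquad|\zeta|\le N^{-1/3},\qquad|\mathbb P_B\rho_{\pi,K}^2\varepsilon_\pi^2-\sigma_K^2(\pi)|\le N^{-1/4}
$$
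outside an event of probability $O(N^{-1/10}\log N)$.

By Lemma 1 there is $\beta$ with $\|\xi^\top\beta-Q^\pi\|_\infty\le N^{-2}$. Then
$$
\widehat\beta-\beta=\widehat\Sigma^{-1}\{\zeta+O(LN^{-2})\}=\Sigma^{-1}\zeta+O(N^{-7/12}).
$$
Multiplying by $u_\pi^\top$ gives the expansion of $\widehat{\mathcal V}_B(\pi)$.

Finally, $u_\pi^\top\widehat\Sigma^{-1}\xi$ is uniformly within $CLN^{-1/4}$ of $\rho_{\pi,K}$, and the fitted residual is uniformly within $CLN^{-1/3}$ of $\varepsilon_\pi$. Their product is within $C(LN^{-1/4}+L^2N^{-1/3})\le CN^{-1/8}$ of $\rho_{\pi,K}\varepsilon_\pi$. The triangle inequality in $L^2(\mathbb P_B)$ gives the bound on $\widehat\sigma_B(\pi)$. ∎

### A.7 Proof of Theorem 3

We first construct cutoffs.

**Lemma 6.** *Suppose $\mathfrak I(\omega)<\infty$. For every closed cube $D$ in the interior of $\mathbb X$ there is a $C^\infty$ function $0\le\chi\le1$, supported in $D$ and equal to $1$ on the concentric cube of half the side length, with $E_K(\chi)\le C_De^{-\omega(K)}$. Moreover, $\|\chi f\|_{\omega,3R}\le C_D\|f\|_{\omega,R}$.*

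*Proof.* Put $\omega'(t)=\omega(t)+\sqrt t$ and $n_j=\lceil\omega'(2^{j+1})\rceil$. Then $\sum_jn_j2^{-j}<\infty$. Consider a sum of independent random variables that contains, for each $j\ge j_0$, $n_j$ variables uniform on $[-3\cdot2^{-j},3\cdot2^{-j}]$. Its support is arbitrarily small when $j_0$ is large. For $2^j\le|t|<2^{j+1}$ and $j\ge j_0$, its characteristic function has modulus at most $3^{-n_j}\le e^{-\omega'(|t|)}$.

Convolve its law with the indicator of a suitable interval in $(0,\pi)$, and extend the result evenly and periodically. The cosine coefficients beyond degree $K$ have absolute sum at most $Ce^{-\omega(K)}$. The substitution $x=\cos\vartheta$ gives $\chi$ for $d=1$, and tensor products give the general case.

The last claim follows from $E_{2k}(\chi f)\le E_k(f)+2\|f\|_\infty E_k(\chi)$. ∎

Next we describe how rewards are perturbed. Under $\mathsf M_0$, the function
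$$
\varphi=\frac{Y-\mathbb E(Y|Z,X')}{\mathbb E\{\mathrm{Var}(Y|Z,X')|Z\}}
$$
is bounded. For $f$ with $\|f\|_\infty\|\varphi\|_\infty\le1/2$, let $\mathsf M[f]$ be the MDP obtained by multiplying the law of $(Y,X')$ given $Z$ by $1+f(Z)\varphi$. It has the same transitions as $\mathsf M_0$, noisy rewards, and mean reward $r_0+f$. Write $\Pr_f$ for the law of the data and $\mathcal V^*[f]$ for the optimal value.

The path of states and actions has the same law for every $f$. Given this path, the rewards are independent, and the likelihood ratio of $\mathsf M[f+u]$ to $\mathsf M[f]$ is
$$
\prod_s\{1+u(Z_s)\psi_s\},\qquad\psi=\frac{\varphi}{1+f\varphi}. \tag{9}
$$
Under $\mathsf M[f]$, the $\psi_s$ are bounded and have mean zero given the path. Bounding the Kullback–Leibler divergence of each factor by its $\chi^2$ divergence, and using Pinsker's inequality, gives the first of the following bounds. The second is the Bellman contraction.
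$$
\mathrm{TV}({\Pr}_f,{\Pr}_{f+u})\le C\sqrt N\|u\|_2,\qquad|\mathcal V^*[f+u]-\mathcal V^*[f]|\le\frac{\|u\|_\infty}{1-\gamma}. \tag{10}
$$

**Lemma 7.** *Suppose $\mathfrak I(\omega)<\infty$, $\|f\|_\infty\|\varphi\|_\infty<1/2$ and $\mathsf M[f]$ is tied. There are $c_1,c_2>0$ with the following property. For all $A,\epsilon'>0$ and all large $N$, there is a finite family of functions $u$ such that:*

*(a) each $\mathsf M[f+u]$ is tied, and $\|u\|_{\omega,3R}\le\epsilon'$;*

*(b) $c_1A\le\sqrt N(\mathcal V^*[f+u]-\mathcal V^*[f])\le c_2A$;*

*(c) the uniform mixture of the laws $\Pr_{f+u}$ is within $\epsilon'$ of $\Pr_f$ in total variation.*

*Proof.* Let $a_0\ne a_1$ both be optimal on two disjoint cubes $D$ and $D'$ in the interior of $\mathbb X$.

*Step 1: a gain in value.* Divide $D$ into $M$ congruent cubes. In the $l$th, take cutoffs for two disjoint subcubes of one third the side length, and let $\chi_l$ be their difference. For $e\in\{-1,1\}^M$ put
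$$
u_e(x,a)=AN^{-1/2}\,\mathbb I(a=a_1)\sum_le_l\chi_l(x).
$$
Take an optimal policy of $\mathsf M[f]$ that, on $D$, chooses $a_1$ where $u_e(\cdot,a_1)>0$ and $a_0$ elsewhere. The perturbation never lowers the reward of this policy. Counting only its gain at time zero,
$$
\mathcal V^*[f+u_e]-\mathcal V^*[f]\ge\int u_e(x,a_1)_+\,\mathbb G(dx)\ge2c_1AN^{-1/2},
$$
where $c_1>0$ does not depend on $A$, $M$ or $e$.

*Step 2: the gain is hidden.* Fix $M$. By Lemma 3, wpa1 each of the $M$ cubes is visited at most $CN/M$ times. Condition on such a path, and put $i_s=\mathbb E(\psi_s^2\mid\text{path})\le C$. By (9), the second moment of the mixture likelihood ratio is
$$
\mathbb E_{e,e'}\prod_s\{1+u_e(Z_s)u_{e'}(Z_s)i_s\}\le\mathbb E_{e,e'}\exp\Big(\sum_le_le_l'b_l\Big)=\prod_l\cosh b_l\le e^{CA^4/M}.
$$
Here $e,e'$ are independent and uniform, and $0\le b_l\le CA^2/M$. Choose $M$ so large that, for large $N$, the mixture is within $\epsilon'/2$ of $\Pr_f$.

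*Step 3: restoring the tie.* Let $(Q,V)$ and $(Q',V')$ be the optimal Q- and value functions of $\mathsf M[f]$ and $\mathsf M[f+u_e]$. They differ by at most $AN^{-1/2}/(1-\gamma)$. Let $\chi_0$ be a cutoff for a small cube $D_0\subset D'$. Since $u_e$ vanishes on $D'$, we have $Q-Q'=\gamma P(V-V')$ there. Define
$$
Q''=Q'+\chi_0(Q-Q'),\qquad V''=\max_aQ''(\cdot,a),
$$
$$
\widetilde u_e=u_e+\gamma\chi_0P(V-V')-\gamma P(V''-V').
$$
Substitution gives $Q''=r_0+f+\widetilde u_e+\gamma PV''$. So $Q''$ is the optimal Q-function of $\mathsf M[f+\widetilde u_e]$. It equals $Q$ where $\chi_0=1$, so this MDP is tied.

We have $|Q''-Q'|\le CAN^{-1/2}\mathbb I_{D_0}$. Therefore
$$
\|\widetilde u_e-u_e\|_2\le CAN^{-1/2}\lambda(D_0)^{1/2},\qquad\Big|\int(V''-V')\,d\mathbb G\Big|\le CAN^{-1/2}\lambda(D_0).
$$
Choose $D_0$ small, independently of $N$. Steps 1 and 2 and (10) then give (c) and the lower bound in (b) for the family $\{\widetilde u_e\}$. The upper bound holds with $c_2=1/(1-\gamma)$, because $Q''$ lies between $Q$ and $Q'$.

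With $A$, $M$ and $D_0$ fixed, Lemmas 1 and 6 give $\|\widetilde u_e\|_{\omega,3R}=O(N^{-1/2})$. This proves (a). ∎

We now prove part (i) of the theorem. Shrink $\epsilon$ so that $\epsilon\|\varphi\|_\infty<1/2$, and start from $f_1=0$. At stage $k$ we have a tied $\mathsf M[f_k]\in\mathcal U$, and we add a perturbation of norm at most $\epsilon_k\le\min(2^{-k}\epsilon,1/k)$.

By assumption, there is $\ell_k$ such that, under $\Pr_{f_k}$ and for large $N$, the CI is longer than $\ell_kN^{-1/2}$ with probability at most $1/k$. Choose $A_1<\dots<A_k$ so that the intervals $J_i=[c_1A_i-1,c_2A_i+1]$ are more than $\ell_k$ apart. Take $N_k>N_{k-1}$ large enough for this length bound and for Lemma 7 with $\epsilon'=\epsilon_k$ and each $A_i$.

A CI of length at most $\ell_kN_k^{-1/2}$ meets at most one of the sets $\mathcal V^*[f_k]+N_k^{-1/2}J_i$. So for some $i$, the CI meets the $i$th set with $\Pr_{f_k}$-probability at most $2/k$. By Lemma 7(c), this probability is at most $3/k$ under $\Pr_{f_k+u}$ for some $u$ in the family for $A_i$. Put $f_{k+1}=f_k+u$.

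By (10), we can take all later $\epsilon_j$ so small that the remaining perturbations together change the law at sample size $N_k$ by at most $1/k$, and the value by at most $N_k^{-1/2}$. Let $f_\infty=\lim f_k$. Then $\mathsf M[f_\infty]\in\mathcal U$, and for every $k$ its value lies in the set chosen at stage $k$. Its coverage at sample size $N_k$ is therefore at most $4/k$.

For part (ii), use the interval $\widetilde{\mathcal V}\pm kN^{-1/2}$ and $\ell_k=2k$ at stage $k$. ∎

### A.8 Proof of Theorem 4(ii) and (iii)

Let $q$, $b$ and $\nu_0$ be uniform. Let $Y\in\{-1,1\}$ have mean $\tau(X)\mathbb I(A=1)$, independently of the next state, with $|\tau|\le1/2$. These MDPs satisfy A2, A3 and (10). Their contrasts are $0$ and $\pm\tau$, and
$$
\mathcal V^*=\int\tau_+w\,d\lambda,\qquad w=\frac{d\mathbb G}{d\lambda}+\frac\gamma{1-\gamma}\in[c,C].
$$

We use the following known fact (Lepski et al., 1999; Cai and Low, 2011, Lemma 1). For every $k\ge1$ there are two distributions on $[-1,1]$ with the same first $k$ moments whose values of $\mathbb E|\theta|$, and hence of $\mathbb E\theta_+$, differ by at least $c/k$. By Carathéodory's theorem they can be taken finitely supported.

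**Lemma 8.** *Let $\tau_\theta=\tau^0+\delta\sum_{l\le M}\theta_l\phi_l$, where $0<\delta\le1/2$, $|\tau^0|\le1/2$, $\phi_l\ge0$, $\sum_l\phi_l\le1$, $\tau^0\phi_l=0$ and $\int\phi_l\,d\lambda\le h^d$. Draw the $\theta_l$ independently from one or the other of the two distributions above. The two resulting laws of the data satisfy*
$$
\mathrm{TV}\le M\Big\{\sum_{j>k}\frac{(Nh^d\delta^2)^j}{j!}\Big\}^{1/2}.
$$

*Proof.* Give a transition with action $1$ and state $x$ the label $l$ with probability $\phi_l(x)$, and no label otherwise. Generate a reward with label $l$ with mean $\delta\theta_l$, and an unlabeled reward with mean $\tau^0(X)\mathbb I(A=1)$. This reproduces the model, and revealing the labels can only increase TV.

Condition on the states, actions and labels, whose law does not involve $\theta$. The groups of rewards with different labels are then independent. If group $l$ has $n_l$ members, its density with respect to fair signs is
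$$
\sum_{S\subset\{1,\dots,n_l\}}\delta^{|S|}\,\mathbb E\theta^{|S|}\prod_{s\in S}y_s.
$$
By Parseval's identity, the two such densities are within $\{\sum_{j>k}\binom{n_l}j\delta^{2j}\}^{1/2}$ in total variation. Sum over $l$, apply Jensen's inequality, and use $\mathbb E\binom{n_l}j\le(Nh^d)^j/j!$. ∎

Suppose that this TV tends to zero, and that under the two priors $\mathcal V^*$ lies wpa1 within $\Delta/4$ of two points at least $\Delta$ apart. Comparing an estimator with their midpoint gives a test between the priors. Hence, for some $\theta$ in the support of one prior,
$$
{\Pr}_\theta(|\widetilde{\mathcal V}-\mathcal V^*|\ge\Delta/4)\ge\tfrac12-o(1). \tag{11}
$$

*Step 1: one sample size.* Fix a cube with cutoff $\chi$ and inner half-size cube $D^\circ$. Let $\tau^0$ vanish on the support of $\chi$. Put
$$
K=K_N,\qquad k=\lceil\log L_N\rceil,\qquad\delta=\varrho_Nk^{-d/2}.
$$
Tile $D^\circ$ by $M$ cubes $I_l$ of side $h\in[C_1k/K,2C_1k/K]$, where $C_1$ is a large constant.

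Let $\mathcal J$ be the probability density on $[-2,2]$ proportional to $\{T_{2j+1}(t/2)/t\}^4$. Here $T_{2j+1}$ is the Chebyshev polynomial and $j$ is the integer part of $K/8$. On $[-2,2]$, $\mathcal J$ is a polynomial of degree at most $K$. The identity $|T_{2j+1}(u)|=|\sin\{(2j+1)\arcsin u\}|$ gives $\mathcal J(t)\le C\min(K,K^{-3}t^{-4})$, so $\int|t|\mathcal J(t)\,dt\le C/K$. Define
$$
\phi_l(x)=\chi(x)\int_{I_l}\prod_{i=1}^d\mathcal J(x_i-y_i)\,dy.
$$
These functions satisfy the conditions of Lemma 8, and $\|\phi_l-\mathbb I_{I_l}\|_1\le C\lambda(I_l)/(Kh)$. For large $N$ we have $M\le L_N\le e^k$ and $Nh^d\delta^2\le(2C_1)^d$. Lemma 8 therefore gives $\mathrm{TV}\to0$.

The value satisfies
$$
\Big|\mathcal V^*-\int\tau^0_+w\,d\lambda-\delta\sum_l(\theta_l)_+\int_{I_l}w\,d\lambda\Big|\le\frac{C\delta\lambda(D^\circ)}{C_1k}.
$$
The means of the sum over $l$, including its factor $\delta$, differ by at least $c\delta\lambda(D^\circ)/k$ under the two priors. Its standard deviation is $O(\delta M^{-1/2})=o(\delta/k)$, because $M\asymp L_N/k^d$. For $C_1$ large, (11) thus holds with
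$$
\Delta=c\lambda(D^\circ)\,\varrho_Nk^{-1-d/2}.
$$

The perturbation $u=\tau_\theta-\tau^0$ is $\delta\chi$ times a polynomial that has degree at most $K$ in each variable and is bounded by $1$. For $K'<2K$, the definition of $K_N$ gives
$$
E_{K'}(u)\le\delta\le k^{-d/2}e^{-\omega(K)}\le k^{-d/2}e^{-\omega(K'/2)}.
$$
For $K'\ge2K$, we have $E_{K'}(u)\le\delta E_{K'-K}(\chi)\le C_\chi\delta e^{-\omega(K'/2)}$. Hence $\|u\|_{\omega,2}\to0$, uniformly in $\theta$.

The argument also applies with $\chi\equiv1$, $D^\circ=\mathbb X$ and $\tau^0=0$, whatever $\omega$ is. This proves (iii).

*Step 2: a fixed MDP.* Suppose $\mathfrak I(\omega)<\infty$. Take disjoint cubes $D_0,D_1,\dots$ in the interior of $\mathbb X$ with total measure less than $1$. Start from half the cutoff of $D_0$.

At stage $i\ge1$, apply Step 1 in $D_i$, with $\tau^0$ the function built so far. Choose $N_i>N_{i-1}$ so large that:

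- $\Delta/8\ge\varrho_{N_i}(\log L_{N_i})^{-2-d/2}$;
- the probability in (11) is at least $1/2-1/i$;
- the perturbation has norm at most $\epsilon_i\le2^{-i}$.

Add the perturbation selected in (11). By (10), the later $\epsilon_j$ can be taken so small that they change the law at sample size $N_i$ by at most $1/i$, and the value by at most $\Delta/8$. The limit $\tau$ has finite norm $\|\cdot\|_{\omega,2}$, gives a partial tie, and satisfies (3). ∎

### A.9 Proof of Theorem 5

*Part (i).* Let $\tau$ be a contrast whose zero set $\mathcal Z$ has $0<\lambda(\mathcal Z)<1$. The gradient of a $C^1$ function vanishes almost everywhere on its zero set. By iteration, all derivatives of $\tau$ up to order $\lfloor p\rfloor$ vanish on a subset $\mathcal Z_0\subset\mathcal Z$ of full measure. Taylor's theorem gives
$$
|\tau(x)|\le C\,\mathrm{dist}(x,\mathcal Z_0)^p.
$$

Put $F_h=\{1-\mathrm{dist}(\cdot,\mathcal Z_0)/h\}_+$. As $h\to0$, $F_h\to\mathbb I_{\mathcal Z}$ almost everywhere, because $\mathcal Z$ is closed. For small $h$, the $L^1$ Poincaré inequality on the cube gives
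$$
c\le\Big\|F_h-\int F_h\,d\lambda\Big\|_1\le C\|\nabla F_h\|_1\le\frac Ch\,\lambda\{0<\mathrm{dist}(\cdot,\mathcal Z_0)<h\}.
$$
Almost every point of the last set lies outside $\mathcal Z$ and so satisfies $0<|\tau|\le Ch^p$. By (2), $h\le Ch^{p\alpha}$ for all small $h$. Hence $p\alpha\le1$.

*Part (ii).* We use the MDPs and the cubes $D_i$ of Section A.8. Choose $s$ with $1/(2p+d)<s<\kappa/(p+1)$, and put $h=N^{-s}$ and $\delta=h^p$. At stage $i$, let $M$ be the integer part of $2^{-i}h^{1-d}$. For large $N$, the cube $D_i$ contains $M$ disjoint balls of radius $h$, with centers $x_l$. Put
$$
\phi_l(x)=(1-|x-x_l|^2/h^2)_+^p.
$$

The quantity $Nh^d\delta^2$ is a negative power of $N$. So Lemma 8 gives $\mathrm{TV}\to0$ for a sufficiently large fixed $k$, the same at all stages. Since $d\ge2$, we have $M\to\infty$. Chebyshev's inequality then gives (11) with
$$
\Delta=c\delta Mh^d\asymp2^{-i}h^{p+1}\gg N^{-\kappa}.
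$$
Start from one fixed bump of this shape in $D_0$, and superpose the stages as in Step 2 of Section A.8, now making the perturbations small in sup norm. The limit $\tau$ gives a partial tie and satisfies the asserted lower bound.

It remains to check smoothness and margin. The functions $\delta\theta_l\phi_l$ are $p$-smooth with common constants. They have disjoint supports, and their derivatives up to order $\lfloor p\rfloor$ vanish on the boundaries of those supports. Hence $\tau$ is $p$-smooth.

The nonzero $\theta_l$ are bounded away from zero, because the two priors are fixed and finitely supported. Each bump therefore satisfies
$$
\lambda\{0<\delta|\theta_l|\phi_l\le\varepsilon\}\le Ch^d(\varepsilon/\delta)^{1/p}=Ch^{d-1}\varepsilon^{1/p}.
$$
Stage $i$ contributes at most $C2^{-i}\varepsilon^{1/p}$. Summing over $i$ gives (2) with $\alpha=1/p$. ∎
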